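# A Short Proof of the Low-Rank Approximation Bound for SGD with Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the low-rank approximation theorem of Galanti, Siegel, Gupte and Poggio. Suppose a layer applies its weight matrix to $N$ patches per sample and is trained by SGD without momentum, with batch size $B$, learning rate $\mu$ and weight decay $\lambda$. The theorem says that, in any norm, the weight matrix $A_t$ lies within $|1-2\mu\lambda|^k\|A_{t-k}\|$ of a matrix of rank at most $NBk$. Earlier proofs compute the gradients, unroll the iteration and add up the ranks of the resulting terms. We replace these steps with one observation: on vectors orthogonal to the patches of the last $k$ iterations, only weight decay acts. The proof needs the batch gradients to exist, but no other regularity. We also treat subgradients and backpropagation at non-differentiable points.

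## 1. Introduction

Gradient-based training often produces weight matrices that are close to having low rank. This has been analyzed for linear networks (Ji & Telgarsky, 2020), for the top linear layers of nonlinear networks (Le & Jegelka, 2022), for deep ReLU networks of minimal norm (Timor et al., 2022), and for two-layer networks whose batch gradients are all small (Chen et al., 2024).

Galanti et al. (2023, Thm. 3.3) proved a bound that requires neither assumptions on the data nor convergence. It holds for every convolutional or fully-connected layer of a ReLU network trained by mini-batch stochastic gradient descent (SGD) with weight decay. The simplest earlier proof we know is in their revised paper (Galanti et al., 2025, App. A of the arXiv text), which also allows vector outputs and more general architectures. That proof uses the chain rule to write each sample gradient as a sum of outer products, solves the SGD recursion, and bounds the rank of the solution term by term. A similar expansion underlies the dual form of a trained layer (Irie et al., 2022).

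A separate line of work studies directions that the loss cannot detect, and we borrow our ingredients from it. Krogh & Hertz (1991) showed that weight decay suppresses the irrelevant components of a linear predictor. Splitting off the orthogonal complement of the data is also the idea behind the representer theorem (Schölkopf et al., 2001). For deep networks, Saha et al. (2021) observed that gradient updates lie in the span of a layer's inputs or patches, and Wang et al. (2021, Lem. 1) that perturbations annihilating those inputs preserve the output. Kunin et al. (2021) used translation symmetries of the loss to constrain the gradient and to derive exponential decay in continuous-time models. Decay along undetected directions also appears in recent work on grokking (Kim, 2026). The preprint *Grokking on Interpolation Fibers* (Thm. 14) derives it in continuous time for the first layer of a deep network, where the span of the inputs is fixed.

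**Contributions.** We show that this invariance principle proves the full theorem of Galanti et al. in one paragraph, with no auxiliary lemma and no formula for the gradient. The inputs of a hidden layer move during training, so there need not be any direction that stays undetected forever. We therefore choose the directions in hindsight, for a single window of $k$ iterations, and count dimensions once. The bound and the approximating matrix are those of Galanti et al. Our contribution is the simpler derivation.

## 2. Problem Setup

Let $f_W$ be a network with parameters $W$ and values in $\mathbb R^q$, let $\ell$ be a differentiable loss, and let $S$ be a training set of $m$ labeled samples. We single out one weight matrix $A\in\mathbb R^{c\times d}$ and write $W=(A,\theta)$, where $\theta$ collects the remaining parameters.

**Optimization.** Training starts from any $W_0$. Iteration $s$ uses a batch $S_s\subseteq S$ of size $B$, chosen by any rule. As a function of our matrix, the unregularized loss at that iteration is

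$$
F_s(A):=\frac1B\sum_{(x,y)\in S_s}\ell\big(f_{(A,\theta_s)}(x),y\big).
$$

With learning rate $\mu$ and penalty $\lambda\|W\|_2^2$, the SGD update of this matrix is

$$
A_{s+1}=\rho A_s-\mu G_s,\qquad \rho:=1-2\mu\lambda,\qquad G_s:=\nabla F_s(A_s). \tag{1}
$$

The parameters $\theta_s$ are updated at the same time. Writing (1) presupposes that $F_s$ is differentiable at $A_s$. Prop. 3.3 covers the usual substitutes for $G_s$ when it is not.

**Notation.** We write $\|\cdot\|_2$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for an arbitrary norm on $\mathbb R^{c\times d}$, and $\langle G,D\rangle=\operatorname{tr}(G^\top D)$.

### 2.1. Architectures

We use the model of Galanti et al. (2025), in which

$$
f_{(A,\theta)}(x)=g\big(Ap_1(x,\theta),\dots,Ap_N(x,\theta),\theta,x\big) \tag{2}
$$

for some function $g$ and vectors $p_n(x,\theta)\in\mathbb R^d$, called *patches*. The *patches of iteration $s$* are the $NB$ vectors $p_n(x,\theta_s)$ with $1\le n\le N$ and $(x,y)\in S_s$. Thus $F_s$ depends on $A$ only through its products with these vectors.

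**Convolutional and fully-connected layers.** The networks of Galanti et al. (2023) are directed acyclic graphs built from convolutional, fully-connected, pooling, rearrangement and residual connections, with ReLU activations. They all have the form (2). For a convolutional connection $C^{ij}$, let $A=W^{ij}$ be the matrix whose rows are the vectorized filters. Let $N=N^{ij}$ be the number of positions of the kernel, and let $p_n$ be the vectorized window of the padded input at position $n$. The connection outputs $Ap_1,\dots,Ap_N$. Its input does not depend on $A$, because the graph is acyclic, and $g$ evaluates the rest of the graph. A fully-connected layer is the case $N=1$.

## 3. Theoretical Results

In this section, we prove the bound by following the action of the weight matrix on one fixed vector. We then compare the argument with the earlier one and record its consequences.

**Theorem 3.1** (Galanti et al., 2023; 2025). *Let a network of the form (2) be trained by (1), and let $0\le k\le t$ be integers with $A_t\ne0$. Then, for every matrix norm,*

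$$
\min_{\operatorname{rank}(X)\le NBk}\left\|\frac{A_t}{\|A_t\|}-X\right\|\;\le\;|1-2\mu\lambda|^k\,\frac{\|A_{t-k}\|}{\|A_t\|}.
$$

*Proof.* Let $V$ be the span of the $NBk$ patches of iterations $s=t-k,\dots,t-1$, and fix $v\perp V$. For each such $s$, the matrix $D=(G_sv)v^\top$ annihilates the patches, so $F_s(A_s+\tau D)$ is constant in $\tau$. Its derivative at $\tau=0$ is therefore

$$
0=\langle G_s,D\rangle=\|G_sv\|_2^2. \tag{3}
$$

By (1), $A_{s+1}v=\rho A_sv$ at each of these $k$ iterations. Hence $M:=A_t-\rho^kA_{t-k}$ vanishes on $V^\perp$, and so $\operatorname{rank}(M)\le\dim V\le NBk$. Take $X=M/\|A_t\|$. $\square$

The argument concerns one realized run of SGD, so it does not matter that $v$ depends on batches drawn after iteration $s$. The minimum is attained because the matrices of rank at most $NBk$ form a nonempty closed set.

Galanti et al. write the factor as $(1-2\mu\lambda)^k$. This equals ours when $2\mu\lambda\le1$ or $k$ is even. In the remaining case the absolute value is needed, since a distance cannot be negative.

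**Comparison with the earlier proof.** Even in its most compact form, the earlier argument establishes an expansion

$$
A_t-\rho^kA_{t-k}=-\frac{\mu}{B}\sum_{s=t-k}^{t-1}\rho^{\,t-1-s}\sum_{(x,y)\in S_s}\sum_{n=1}^N\delta_{s,x,y,n}\,p_n(x,\theta_s)^\top,
$$

where $\delta_{s,x,y,n}$ is the gradient of the sample loss with respect to the $n$th output of the layer. That argument is already elementary, but the proof above needs neither the expansion nor the vectors $\delta$.

| Step | Galanti et al. (2025) | Proof above |
|---|---|---|
| Gradient | Chain-rule lemma computing each sample gradient | A constant function has derivative zero |
| Dynamics | Solution of an inhomogeneous matrix recursion | A geometric sequence |
| Rank | Subadditivity over patches, samples and iterations | One dimension count |

Avoiding the vectors $\delta$ also removes a technical issue: they can fail to exist even when the gradient in (1) does. Consider the scalar network $w_3\sigma(w_2\sigma(w_1x))$, with $\sigma$ the ReLU, $x=1$ and $A=w_2$. On the open set where $w_1<0$ and $w_3\neq0$, the patch is zero, so $g(z)=w_3\sigma(z)$ is evaluated at its kink. A chain-rule proof needs a convention or a separate case here, since these parameters cannot be discarded as a null set. Our proof applies as written.

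**Other training settings.** The proof never splits $F_s$ into individual samples, so it also applies when batch normalization couples the samples of a batch. For varying learning rates and weight decay, replace $\rho^k$ with $\prod_{s=t-k}^{t-1}(1-2\mu_s\lambda_s)$. In each case, $NBk$ can be replaced with $\dim V$.

As in Galanti et al., a suitable choice of $k$ gives a rank bound that does not involve the dimensions of the matrix.

**Corollary 3.2.** *In the setting of Thm. 3.1, assume that $0<2\mu\lambda<1$, that $A_t\neq0$ for all large $t$, and that $\|A_{t-1}\|/\|A_t\|\to1$. Let $0<\epsilon<1$. For all large $t$, the matrix $A_t/\|A_t\|$ is within $\epsilon$ of a matrix of rank at most*

$$
NB\left(1+\frac{\log(1/\epsilon)}{2\mu\lambda}\right).
$$

*Proof.* Take $k=1+\lfloor\log(1/\epsilon)/(2\mu\lambda)\rfloor$, so that $\rho^k\le e^{-2\mu\lambda k}<\epsilon$. The ratio $\|A_{t-k}\|/\|A_t\|$ is a product of $k$ factors tending to $1$. The bound in Thm. 3.1 is therefore eventually below $\epsilon$. $\square$

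When the loss has no gradient at an iterate, SGD must be defined by a convention. The next proposition, proved in Appendix A, shows that the usual conventions give the same bound.

**Proposition 3.3.** *Thm. 3.1 remains true if, at each iteration, $G_s$ in (1) is any of the following:*

*(a) A subgradient of $F_s$ at $A_s$, in the sense that for every matrix $D$,*

$$
\langle G_s,D\rangle\le\liminf_{\tau\downarrow0}\frac{F_s(A_s+\tau D)-F_s(A_s)}{\tau}.
$$

*This includes convex and Fréchet subgradients.*

*(b) The $A$-component of a Clarke subgradient of the batch loss with respect to all of $W$, provided that $\ell$, $g$ and the $p_n$ are locally Lipschitz for each fixed sample.*

*(c) The matrix returned by backpropagation, with any rule for assigning derivatives at ReLU kinks and pooling ties.*

*In (a) and (b), one may instead choose a subgradient for each sample and average over the batch.*

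## 4. Conclusions

The low-rank approximation bound for SGD with weight decay follows from a dimension count. During $k$ iterations, a layer of the form (2) reads at most $NBk$ vectors. On their orthogonal complement, its weight matrix is multiplied by exactly $(1-2\mu\lambda)^k$.

Like the original theorem, this is informative only when $NBk<\min(c,d)$. Explaining low rank outside that range requires further information, for instance about how close the patches are to a smaller subspace.

## A. Proof of Proposition 3.3

The proof of Thm. 3.1 uses the gradient only to show that $G_sv=0$ when $v$ is orthogonal to the patches of iteration $s$. Fix such a $v$ and put $D=(G_sv)v^\top$, so that $\langle G_s,D\rangle=\|G_sv\|_2^2$.

**(a)** The function $F_s(A_s+\tau D)$ is constant in $\tau$, so the defining inequality gives $\|G_sv\|_2^2\le0$.

**(b)** Let $P(\theta)$ be the matrix whose columns are the patches of the batch $S_s$ at parameters $\theta$. By (2), the batch loss is $H(AP(\theta),\theta)$, where $H$ and $P$ are locally Lipschitz. Let $K$ be a Lipschitz constant for $H$ near $(A_sP(\theta_s),\theta_s)$. The definition of a Clarke subgradient, applied in the direction $(D,0)$, gives

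$$
\begin{aligned}
\|G_sv\|_2^2
&\le\limsup_{(A,\theta)\to(A_s,\theta_s),\ \tau\downarrow0}\frac{H\big((A+\tau D)P(\theta),\theta\big)-H\big(AP(\theta),\theta\big)}{\tau}\\
&\le\lim_{\theta\to\theta_s}K\|DP(\theta)\|_2=K\|DP(\theta_s)\|_2=0.
\end{aligned}
$$

**(c)** By definition, the backward pass through a product $Ap$ contributes $\delta p^\top$ to $G_s$, where $\delta$ is the incoming backward signal. The rules at kinks and ties affect only $\delta$. Since $p^\top v=0$, every contribution annihilates $v$.

For averaged subgradients, apply (a) or (b) to each sample separately. Each of the resulting matrices annihilates $v$, and so does their average. $\square$
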